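\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Wa}{\mathcal{W}_1}
\newcommand{\clom}{\overline{\Omega}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The $\infty$-eigenvalue problem by translations]
{The $\infty$-eigenvalue problem and optimal transportation:
a proof by translations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf ABSTRACT.}
Champion, De Pascale and Jimenez described the limit as $p\to\infty$ of the
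first eigenvalue problem for the $p$-Laplacian in terms of the optimal
transportation of a measure to the boundary. We give a short proof of their
main theorem, valid in every bounded open set. It consists in letting
$p\to\infty$ in the elementary inequality
$\|v(\cdot+h)-v\|_p\le |h|\,\|\nabla v\|_p$. It uses no $\Gamma$-convergence,
no duality and no weak limit of gradients.

\smallskip
\noindent{\bf AMS (MOS) Subject Classification.} 35P30, 35J92, 49Q22.\par}

\section{INTRODUCTION}

The first eigenvalue $\lambda_p$ of the $p$-Laplacian in a bounded open set
$\Omega\subset\R^N$ is the least $\lambda$ for which
\[
\left\{\begin{array}{ll}
-\dv(|\nabla u|^{p-2}\nabla u)=\lambda|u|^{p-2}u & \text{in }\Omega,\\
u=0 & \text{on }\partial\Omega
\end{array}\right.
\]
admits a nonzero weak solution. Let $u_p\ge0$ be a corresponding solution with
unit $L^p$ norm. It has been known since \cite{JLM,FIN} that
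$\lambda_p^{1/p}\to1/R_1$ as $p\to\infty$, where $R_1$ is the inradius of
$\Omega$.

Champion, De Pascale and Jimenez \cite{CDJ} studied a limit $u_\infty$ of the
functions $u_p$ together with a limit $f_\infty$ of the measures
$u_p^{p-1}dx$. Their main theorem \cite[Theorem 5.1]{CDJ} recovers the value
$1/R_1$ and shows that no probability measure is more expensive to transport
to $\partial\Omega$ than $f_\infty$. It also shows that $f_\infty$ is carried
by the maximum points of $u_\infty$, and that these are centers of largest
inscribed balls. Their proof rests on $\Gamma$-convergence and on
Kantorovich duality.

The shortest route to this theorem that we know in the literature has two
stages. The first is the argument of Juutinen, Lindqvist and Manfredi
\cite[Lemma 1.5]{JLM}. One takes weak limits in $W^{1,q}$ for each finite $q$,
uses lower semicontinuity, lets $q\to\infty$, and converts the resulting bound
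on $\nabla u_\infty$ into a pointwise bound on $u_\infty$. The second is the
convex analysis of the limit problem by Bungert and Korolev
\cite[Propositions 2.6 and 4.6]{BK}, who reach the transport problem, with the
geodesic cost, through a dual Rayleigh quotient and a Kantorovich--Rubinstein
norm. The limit of the eigenvalues can also be obtained from asymptotically
sharp inequalities of Morrey and Hardy type, as Brasco, Prinari and Zagati
\cite{BPZ} do for general open sets.

Our purpose is to shorten both stages. For the first, we pass to the limit in
the differences $u_p(\cdot+h)-u_p$. Unlike the gradients, these converge
uniformly, so a single limit gives the sharp Lipschitz bound at every point.
For the second, we compute the cost of transport to the boundary from its
definition. The theorem then reduces to the case of equality in
\[
u_\infty\le\Lambda_\infty d_\Omega\le \frac{d_\Omega}{R_1}\le1,
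\]
where $\Lambda_\infty=\lim\lambda_p^{1/p}$ and $d_\Omega$ is the distance to
the boundary.

The individual ingredients are classical. The use of $d_\Omega$, as a test
function and as an upper bound, comes from \cite{JLM}, and the argument
locating the support of $f_\infty$ is that of \cite{CDJ}. Limits of differences
also occur in the fractional eigenvalue problem, where Lindgren and Lindqvist
\cite[Proposition 20]{LL} handle them with an auxiliary exponent $q$.

In \S 2 we fix the notation and prove two standard facts on $L^p$ norms. The
limits are defined in \S 3 and the transport cost is computed in \S 4. The
main theorem is proved in \S 5. We close that section with a complement, not
needed for the main theorem: a direct proof of the optimality system of
\cite[Theorem 4.2]{CDJ}.

\section{NOTATION AND PRELIMINARY FACTS}

\subsection*{The first eigenvalue}

Throughout, $\Omega\subset\R^N$ is a nonempty bounded open set, with no
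regularity assumption. Functions on $\Omega$ are extended by zero, and
$\|\cdot\|_p$ is the norm of $L^p(\R^N)$. We write $C_0(\Omega)$ for the space
of continuous functions on $\R^N$ which vanish outside $\Omega$, and we set
\[
d_\Omega(x)=\operatorname{dist}(x,\R^N\setminus\Omega),\qquad
R_1=\max d_\Omega .
\]
On $\clom$ the function $d_\Omega$ is the distance to $\partial\Omega$. It is
$1$-Lipschitz and belongs to $W^{1,p}_0(\Omega)$ for every finite $p$.

For $p>N$ the space $W_0^{1,p}(\Omega)$ is compactly embedded in $C_0(\Omega)$.
This is the Rellich--Kondrachov theorem \cite[Theorem 9.16]{Bre}, applied in a
ball containing $\clom$. For such $p$, let $u_p\ge0$ be any minimizer in
\begin{equation}\label{min}
\lambda_p=\min\bigl\{\|\nabla v\|_p^p:\ v\in W^{1,p}_0(\Omega),\
\|v\|_p=1\bigr\}.
\end{equation}
When $\Omega$ is connected this is the positive normalized first
eigenfunction. We put
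\[
\Lambda_p=\lambda_p^{1/p}=\|\nabla u_p\|_p,\qquad f_p=u_p^{p-1}\,dx .
\]

\subsection*{Two facts on $L^p$ norms}

\begin{lemma}\label{norms}
Let $w_p$ and $w$ be continuous functions on $\R^N$ vanishing outside a fixed
ball $B$. If $w_p\to w$ uniformly along a sequence $p\to\infty$, then
$\|w_p\|_p\to\max|w|$.
\end{lemma}

\begin{proof}
Since $\|w_p-w\|_p\le|B|^{1/p}\max|w_p-w|\to0$, we may assume $w_p=w$, and
also $w\not\equiv0$. For $0<t<\max|w|$ the open set $\{|w|>t\}$ has positive
measure, and
\[
t\,\bigl|\{|w|>t\}\bigr|^{1/p}\le\|w\|_p\le|B|^{1/p}\max|w| .
\]
The outer terms tend to $t$ and to $\max|w|$, and $t$ is arbitrary.
\end{proof}

The second fact is the usual estimate for translations, see
\cite[Proposition 9.3]{Bre}.

\begin{lemma}\label{translation}
If $1\le p<\infty$, $v\in W^{1,p}_0(\Omega)$ and $h\in\R^N$, then
$\|v(\cdot+h)-v\|_p\le|h|\,\|\nabla v\|_p$.
\end{lemma}

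\begin{proof}
By density we may take $v\in C_c^\infty(\Omega)$. Then
$v(\cdot+h)-v=\int_0^1h\cdot\nabla v(\cdot+th)\,dt$, and for each $t$ the
integrand has $L^p$ norm at most $|h|\,\|\nabla v\|_p$.
\end{proof}

\section{THE LIMITS AS $p\to\infty$}

We first check that the objects appearing in the main theorem exist.

\begin{lemma}\label{limits}
One has $\limsup_{p\to\infty}\Lambda_p\le1/R_1$. Every sequence $p\to\infty$
has a subsequence along which
\begin{equation}\label{conv}
\Lambda_p\to\Lambda_\infty,\qquad u_p\to u_\infty\ \text{uniformly},\qquad
f_p\ws f_\infty\ \text{in } C(\clom)^*,
\end{equation}
for some number $\Lambda_\infty$, some nonnegative $u_\infty\in C_0(\Omega)$
and some finite nonnegative measure $f_\infty$ on $\clom$.
\end{lemma}

\begin{proof}
Testing \eqref{min} with $d_\Omega/\|d_\Omega\|_p$ gives
$\Lambda_p\le|\Omega|^{1/p}/\|d_\Omega\|_p$, and the right-hand side tends to
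$1/R_1$ by Lemma \ref{norms}. For $p\ge N+1$, H\"older's inequality gives
\[
\|\nabla u_p\|_{N+1}\le|\Omega|^{\frac1{N+1}-\frac1p}\Lambda_p,\qquad
f_p(\clom)\le|\Omega|^{1/p}.
\]
We conclude by the compact embedding of $W_0^{1,N+1}(\Omega)$ in $C_0(\Omega)$
and the weak* compactness of bounded sets of measures.
\end{proof}

\section{THE COST OF TRANSPORT TO THE BOUNDARY}

Let $\Pb(E)$ denote the set of Borel probability measures on $E$. For
$g,\nu\in\Pb(\clom)$, the Wasserstein distance $\Wa(g,\nu)$ is the infimum of
$\int|x-y|\,d\gamma(x,y)$ over all transport plans, that is, over all
$\gamma\in\Pb(\clom\times\clom)$ with marginals $g$ and $\nu$. We set
\[
\Wa(g,\Pb(\partial\Omega))=\inf_{\nu\in\Pb(\partial\Omega)}\Wa(g,\nu).
\]
As the target $\nu$ is free, each point may choose its own destination. This
gives the following well-known formula.

\begin{lemma}\label{cost}
For every $g\in\Pb(\clom)$ one has
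$\Wa(g,\Pb(\partial\Omega))=\int d_\Omega\,dg$.
\end{lemma}

\begin{proof}
The inequality $\ge$ holds because $|x-y|\ge d_\Omega(x)$ for
$y\in\partial\Omega$. Conversely, let $\eps>0$, let $y_1,\dots,y_m$ be an
$\eps$-net of the compact set $\partial\Omega$, and let $T(x)$ be the first
$y_i$ such that $|x-y_i|\le d_\Omega(x)+\eps$. The map
$T:\clom\to\partial\Omega$ is Borel, and the image of $g$ under
$x\mapsto(x,T(x))$ is a plan of cost at most $\int d_\Omega\,dg+\eps$.
\end{proof}

\section{IDENTIFICATION OF THE LIMITS}

\subsection*{The main theorem}

We can now prove \cite[Theorem 5.1]{CDJ}.

\begin{theorem}[Champion, De Pascale, Jimenez]\label{main}
Let $\Lambda_\infty$, $u_\infty$, $f_\infty$ be any limits as in \eqref{conv}.
Then $u_\infty$ is $\Lambda_\infty$-Lipschitz with $\max u_\infty=1$, and
\begin{enumerate}
\item $f_\infty$ belongs to $\Pb(\Omega)$ and is a maximizer of
$\Wa(\cdot,\Pb(\partial\Omega))$ on this set;
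\item $\Lambda_\infty=1/R_1$;
\item $\spt f_\infty\subset\argmax u_\infty\subset\argmax d_\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $h\in\R^N$. We have $\|u_p\|_p=1$ and, by Lemma \ref{translation},
$\|u_p(\cdot+h)-u_p\|_p\le\Lambda_p|h|$. Lemma \ref{norms} turns these two
relations into
\[
\max u_\infty=1,\qquad
|u_\infty(x+h)-u_\infty(x)|\le\Lambda_\infty|h|\quad\text{for all }x\in\R^N.
\]
Given $x\in\Omega$, choose $h$ so that $x+h$ is a nearest point of
$\partial\Omega$. Since $u_\infty(x+h)=0$, and $\Lambda_\infty\le1/R_1$ by
Lemma \ref{limits}, we get
\begin{equation}\label{chain}
u_\infty(x)\le\Lambda_\infty d_\Omega(x)\le\frac{d_\Omega(x)}{R_1}\le1 .
\end{equation}
At any maximum point $x$ of $u_\infty$ all four terms equal $1$. Hence
$d_\Omega(x)=R_1$ and $\Lambda_\infty=1/R_1$. This proves (2) and the second
inclusion in (3).

On a compact subset of the open set $\{u_\infty<1\}$ we have $u_p\le c$ for
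some $c<1$ and all large $p$, so $u_p^{p-1}\to0$ uniformly there. Thus
$\spt f_\infty\subset\{u_\infty=1\}\subset\Omega$, which completes (3). It
follows from this and \eqref{conv} that
\[
f_\infty(\Omega)=\int u_\infty\,df_\infty=\lim\int u_p\,df_p
=\lim\|u_p\|_p^p=1 .
\]
Finally, by Lemma \ref{cost} and (3), every $g\in\Pb(\Omega)$ satisfies
\[
\Wa(g,\Pb(\partial\Omega))=\int d_\Omega\,dg\le R_1
=\int d_\Omega\,df_\infty=\Wa(f_\infty,\Pb(\partial\Omega)),
\]
which is (1).
\end{proof}

\begin{remark}
By Lemma \ref{limits} and (2), the whole family $\Lambda_p$ converges to
$1/R_1$. The eigenvalue equation was never used. The same proof applies to any
nonnegative functions $u_p\in W^{1,p}_0(\Omega)$ with $\|u_p\|_p=1$ and
$\limsup\|\nabla u_p\|_p\le1/R_1$, if one sets $\Lambda_p=\|\nabla u_p\|_p$.
\end{remark}

\subsection*{A complement: the optimality system}

In \cite[Theorem 4.2]{CDJ} convex duality is also used to describe the limits
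of the measures
\[
\mu_p=\lambda_p^{-1}|\nabla u_p|^{p-2}\,dx,\qquad
\sigma_p=\nabla u_p\,\mu_p\qquad(p>\max\{N,2\}).
\]
With Theorem \ref{main} at hand, this description follows by expanding a
square. Quadratic arguments of this kind are familiar for limits of
$p$-Laplace equations; compare Evans and Yu \cite{EY}, and Katzourakis
\cite[Theorem 2]{Kat}, who represents the limit field by gradients of smooth
approximations.

The statement involves the tangential gradient of Bouchitt\'e, Buttazzo and
Seppecher \cite{BBS}, in the form adopted in \cite[\S 4]{CDJ}. We need only its
definition. For a finite measure $\mu\ge0$ on $\clom$, let $\mathcal N$ be the
set of weak* limits in $L^\infty_\mu$ of sequences $\nabla\psi_n$, where
$\psi_n\in C^1(\R^N)$ and $\psi_n\to0$ uniformly. The tangent spaces $T_\mu(x)$
are characterized as follows: a field $\eta\in L^1_\mu$ satisfies
$\eta(x)\in T_\mu(x)$ $\mu$-a.e.\ if and only if
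$\int\eta\cdot\zeta\,d\mu=0$ for all $\zeta\in\mathcal N$. Let $P_\mu$ be the
pointwise orthogonal projection onto $T_\mu$. For Lipschitz $u$, the tangential
gradient $\nabla_\mu u$ is the weak* limit of $P_\mu\nabla\varphi_n$, where
$(\varphi_n)$ is any equi-Lipschitz sequence of $C^1$ functions converging
uniformly to $u$.

\begin{proposition}\label{system}
The measures $\mu_p$ and $\sigma_p$ are bounded as $p\to\infty$. Let $\mu$ and
$\sigma$ be their weak* limits on $\clom$ along a sequence for which
\eqref{conv} holds. Then $\sigma=\xi\mu$, where
\begin{equation}\label{syst}
\xi=\nabla_\mu u_\infty\ \text{ and }\ |\xi|=\Lambda_\infty\quad
\mu\text{-a.e.\ in }\clom,\qquad
-\dv(\xi\mu)=f_\infty\quad\text{in }\mathcal D'(\Omega).
\end{equation}
\end{proposition}

\begin{proof}
H\"older's inequality gives
$\mu_p(\clom)\le|\Omega|^{2/p}\Lambda_p^{-2}$. Since
$\int|\nabla u_p|^2d\mu_p=1$, the Cauchy--Schwarz inequality gives
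$|\int\Phi\cdot d\sigma_p|\le(\int|\Phi|^2d\mu_p)^{1/2}$ for every continuous
field $\Phi$. So both families are bounded. Passing to the limit in these two
inequalities and using the Riesz theorem in $L^2_\mu$, we obtain
\[
\Lambda_\infty^2\,\mu(\clom)\le1,\qquad
\sigma=\xi\mu\quad\text{with}\quad\int|\xi|^2d\mu\le1 .
\]
The Euler--Lagrange equation of \eqref{min} is
\begin{equation}\label{EL}
\int\nabla\varphi\cdot d\sigma_p=\int\varphi\,df_p
\qquad\text{for all }\varphi\in W^{1,p}_0(\Omega),
\end{equation}
and in the limit it gives $-\dv(\xi\mu)=f_\infty$ in $\mathcal D'(\Omega)$.

By mollifying $(u_\infty-1/n)^+$ we find $\varphi_n\in C_c^\infty(\Omega)$ with
$|\nabla\varphi_n|\le\Lambda_\infty$ and $\varphi_n\to u_\infty$ uniformly.
Then $\int\xi\cdot\nabla\varphi_n\,d\mu=\int\varphi_n\,df_\infty\to1$, and so
\begin{align*}
\int|\xi-\nabla\varphi_n|^2d\mu
+\int\bigl(\Lambda_\infty^2-|\nabla\varphi_n|^2\bigr)d\mu
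&=\int|\xi|^2d\mu+\Lambda_\infty^2\,\mu(\clom)-2\int\varphi_n\,df_\infty\\
&\le2-2\int\varphi_n\,df_\infty\longrightarrow0 .
\end{align*}
Both integrands on the left are nonnegative. Hence $\nabla\varphi_n\to\xi$ in
$L^2_\mu$ and $|\xi|=\Lambda_\infty$ $\mu$-a.e. In particular
$\nabla_\mu u_\infty=P_\mu\xi$.

It remains to show that $\xi$ is tangent. Let $\psi\in C^1(\R^N)$ be
nonnegative on $\clom$, and take $\varphi=\psi\theta_\eps$ in \eqref{EL}, with
$\theta_\eps=\min\{u_p/\eps,1\}$. Since
$\nabla\theta_\eps\cdot\nabla u_p\ge0$, we get
$\int\theta_\eps\nabla\psi\cdot d\sigma_p\le\int\psi\,df_p$. Let $\eps\to0$,
recalling that $\nabla u_p=0$ a.e.\ on $\{u_p=0\}$, and then let $p\to\infty$.
This gives $\int\nabla\psi\cdot\xi\,d\mu\le\int\psi\,df_\infty$. For an
arbitrary $\psi\in C^1(\R^N)$, we apply this to $\max_{\clom}|\psi|\pm\psi$ and
find
\[
\Bigl|\int\nabla\psi\cdot\xi\,d\mu\Bigr|\le2\max_{\clom}|\psi| .
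\]
Thus $\xi$ annihilates $\mathcal N$, that is, $P_\mu\xi=\xi$.
\end{proof}

\begin{remark}
In terms of the measure $m=|\sigma|=\Lambda_\infty\mu$, which has the same
tangential gradient as $\mu$, system \eqref{syst} reads
\[
\sigma=\Lambda_\infty^{-1}\nabla_mu_\infty\,m,\qquad
-\dv(\nabla_mu_\infty\,m)=\Lambda_\infty f_\infty,\qquad
|\nabla_mu_\infty|=\Lambda_\infty\quad m\text{-a.e.}
\]
This is the system displayed in \cite[Theorem 4.2]{CDJ}. There it is written
with $\mu$ in place of $m$. Proposition \ref{system} shows that the
normalizing factor $\Lambda_\infty$ is needed when $R_1\ne1$.
\end{remark}

\end{document}
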